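\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{{\bf Planar 3-dimensional assignment problems with repeated Monge layers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem $p$-P3AP asks for $p$ pairwise disjoint permutations of minimum
total cost, where each permutation has its own cost matrix, called a layer.
\'Custi\'c, Klinz and Woeginger showed that if all layers are Monge matrices,
then some optimal solution stays within distance $2p-2$ of the main diagonal.
We ask how this distance depends on the number of times a layer is repeated.

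We give the exact answer for every $p$ and every multiplicity. It is $2p-2$
for a layer that occurs once, $2p-3$ for a layer that occurs between $2$ and
$p-1$ times, and $p-1$ when all layers are equal. The last case is our main
result. It lowers the bandwidth bound for minimum cost $p$-factors in Monge
matrices from $4p-3$ to the optimal value $2p-1$, and it applies to all
Bruhat-minimal 0-1 matrices with line sums $p$. The first case proves the
conjectured tightness of the bound $4p-3$, and does so for every $p$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $C=(c_{ijk})$ be an $n\times n\times p$ array with $p\le n$. Two
permutations of $\{1,\ldots,n\}$ are {\em disjoint\/} if they differ at every
argument. The {\em $p$-layer planar 3-dimensional assignment problem\/}
$p$-P3AP is
\[
\min\ \sum_{k=1}^p\sum_{i=1}^n c_{i\varphi_k(i)k},
\]
where the minimum is over pairwise disjoint permutations
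$\varphi_1,\ldots,\varphi_p$. We draw a solution as a partial Latin square
with the symbol $k$ in the cells $(i,\varphi_k(i))$. If all filled cells
$(i,j)$ satisfy $|i-j|\le\delta$, the solution has {\em bandwidth\/} at most
$2\delta+1$.

The matrix $M^k=(c_{ijk})_{i,j}$ is the $k$-th {\em layer\/} of $C$. Its
{\em multiplicity\/} $m_k$ is the number of indices $k'$ with $M^{k'}=M^k$.

\begin{definition}
A matrix $M$ is a {\em Monge matrix\/} if
$M_{ab}+M_{a'b'}\le M_{ab'}+M_{a'b}$ whenever $a<a'$ and $b<b'$.
A {\em layered Monge array\/} is an array whose layers are all Monge matrices.
\end{definition}

We refer to~\cite{BDM} for assignment problems and to~\cite{BKR} for Monge
properties.
\smallskip

{\bf Known results.}
On general arrays the $p$-P3AP is NP-hard already for $p=2$, by a result of
Frieze~\cite{F}. \'Custi\'c, Klinz and Woeginger~\cite{CKW} proved that a
layered Monge array always admits an optimal solution of bandwidth at most
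$4p-3$, and derived a polynomial time algorithm for fixed $p$. They
conjectured that infinitely many $p$ require this bandwidth, and reported
computations for primes up to $31$.

When all layers are equal, the task is to find a cheapest {\em $p$-factor\/},
that is, a 0-1 matrix with all row and column sums equal to $p$. For Monge
costs this problem was studied by Pferschy, Rudolf and Woeginger~\cite{PRW}.
The bound of~\cite{CKW} improves on their structural result, and we know of no
better bound for equal layers and general $p$.

The two settings are the extreme cases of one question: how far from the
diagonal can a layer of multiplicity $m$ be forced? Put
\[
\delta(p,m)=\begin{cases}
2p-2 & \text{if } m=1<p,\\
2p-3 & \text{if } 2\le m<p,\\
p-1 & \text{if } m=p.
\end{cases}
\]

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(i)] Every instance of the $p$-P3AP on a layered Monge array has an
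optimal solution with $|\varphi_k(i)-i|\le\delta(p,m_k)$ for all $i$ and $k$.
\item[(ii)] None of the values $\delta(p,m)$, $1\le m\le p$, can be lowered,
even for arrays with at most two different layers.
\end{itemize}
\end{theorem}

Thus repetition gains almost nothing as long as a single layer differs from
the others, and it gains a factor of two once all layers agree. Most of the
paper is spent on the case $m=p$, which rests on the following statement.
Submatrices need not be contiguous, and
$L_2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

\begin{theorem}\label{thm:L2}
Let $A$ be an $n\times n$ $p$-factor without a submatrix $L_2$.
\begin{itemize}
\item[(i)] If $A_{ij}=1$, then $|i-j|\le p-1$.
\item[(ii)] If $A_{ij}=0$, then $p+2\le i+j\le 2n-p$.
\end{itemize}
\end{theorem}

{\bf Related work.}
The matrices in Theorem~\ref{thm:L2} are the minimal $p$-factors in the
secondary Bruhat order~\cite{BH,BD}, which is also the geometric Bruhat order
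of bow varieties~\cite{BFR}. They include all minimal $p$-factors in the Bruhat
order of Brualdi and Hwang~\cite{BH}. These authors determined the minimal
matrices for $p=2$ and $p=3$, and their examples suggest that a classification
for $p\ge4$ is very difficult. Theorem~\ref{thm:L2} confines all minimal
matrices without classifying them. The continuous analogue of a cheapest
$p$-factor is optimal transport with a capacity constraint, studied by Korman
and McCann~\cite{KM1,KM2}.
\smallskip

{\bf Organization of the paper.}
Section~\ref{sec:prel} collects basic facts. Section~\ref{sec:equal} treats
equal layers. There we give weights to the rows and columns, take an extremal
weighted counterexample to Theorem~\ref{thm:L2}, and show that its first order
optimality conditions are inconsistent. Section~\ref{sec:unequal} treats the
multiplicities $m<p$. Section~\ref{sec:transport} carries the result for equal
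layers over to optimal transport.

\section{Preliminaries}\label{sec:prel}

\subsection{Basic facts about repeated layers}

Partition the symbols $1,\ldots,p$ into {\em classes\/}, two symbols being in
the same class if their layers are equal. The cells holding the symbols of a
class of size $m$ form an $m$-factor. Conversely, by K\H{o}nig's theorem every
$m$-factor is a sum of $m$ permutation matrices. So solving the $p$-P3AP
amounts to choosing pairwise disjoint factors, one for each class. We apply
the exchange step of~\cite{CKW} to whole classes.

\begin{observation}\label{obs:swap}
Every instance on a layered Monge array has an optimal solution with the
following property.
\begin{itemize}
\item[(S)] If $a<a'$ and $b<b'$, and the cells $(a,b')$ and $(a',b)$ hold
symbols of the same class, then $(a,b)$ or $(a',b')$ is filled.
\end{itemize}
\end{observation}

\begin{proof}
Choose an optimal solution that maximizes the sum of $ij$ over the filled
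cells $(i,j)$. If (S) fails, replace $(a,b')$ and $(a',b)$ by $(a,b)$ and
$(a',b')$ in the factor of that class. The factors stay disjoint, the cost
does not increase, and the sum grows by $(a'-a)(b'-b)>0$.
\end{proof}

If there is only one class, (S) says that the $p$-factor has no submatrix
$L_2$.

\subsection{Corner matrices}

Let $N^{a,b}$ be the 0-1 matrix whose ones are the cells $(i,j)$ with $i\le a$
and $j\ge b$. Its entries are products of a nonincreasing function of $i$ and
a nondecreasing function of $j$, so it is a Monge matrix. The same holds for
its transpose, and for nonnegative combinations of such matrices;
cf.~\cite{RW}. Our examples are built from them.

\section{The structure of optimal solutions for equal layers}\label{sec:equal}

\subsection{Weighted configurations}

Let $A$ be a matrix with entries in $[0,1]$. An entry is {\em fractional\/} if
it is neither $0$ nor $1$. A {\em crossing\/} consists of rows $a<a'$ and
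columns $b<b'$ with
\[
A_{ab'}>0,\qquad A_{a'b}>0,\qquad A_{ab}<1,\qquad A_{a'b'}<1.
\]
In a 0-1 matrix a crossing is the same as a submatrix $L_2$.

\begin{definition}
A {\em configuration\/} $(A,\mu,\nu)$ of shape $h\times w$ consists of a matrix
$A\in[0,1]^{h\times w}$ with no crossing and at most one fractional entry,
positive row weights $\mu_a$, and positive column weights $\nu_b$, such that
\begin{equation}\label{eq:reg}
\sum_b A_{ab}\nu_b=1\quad\text{for all }a,\qquad
\sum_a \mu_aA_{ab}=1\quad\text{for all }b.
\end{equation}
In a {\em weak configuration\/} weights may also be zero.
\end{definition}

We write $\mu_{<a}=\sum_{\ell<a}\mu_\ell$, and similarly for other ranges. The
total row weight and the total column weight both equal $\mu^TA\nu$. For a
cell $(a,b)$ put
\[
d(a,b)=\nu_{\le b}-\mu_{<a}=\mu_{\ge a}-\nu_{>b}
\]
and
\[
r_1(a,b)=d(a,b)-(1-A_{ab})\nu_b,\qquad r_2(a,b)=d(a,b)-(1-A_{ab})\mu_a .
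\]

\begin{definition}
The {\em reach\/} of a cell $(a,b)$ with $A_{ab}>0$ is
$\max\{r_1(a,b),r_2(a,b)\}$. The reach of a configuration is the largest reach
of such a cell.
\end{definition}

A $p$-factor without $L_2$, with all weights equal to $1/p$, is a
configuration, and a one in cell $(i,j)$ has reach $(j-i+1)/p$. Our aim is
therefore to show that the reach never exceeds $1$.

The {\em reflection\/} of a configuration mirrors $A$ in the antidiagonal, so
that cell $(a,b)$ moves to $(w+1-b,h+1-a)$ and rows and columns take their
weights with them. The result is again a configuration. Reflection preserves
$d$ and exchanges $r_1$ and $r_2$.

\begin{lemma}\label{lem:mono}
In a weak configuration the following hold for every cell $(a,b)$:
\begin{align*}
\sum_{\ell\ge b}A_{a'\ell}\nu_\ell&\ge\sum_{\ell\ge b}A_{a\ell}\nu_\ell
&&\text{for all } a'\ge a,\\
\sum_{\ell\le a}\mu_\ell A_{\ell b'}&\ge\sum_{\ell\le a}\mu_\ell A_{\ell b}
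&&\text{for all } b'\le b.
\end{align*}
\end{lemma}

\begin{proof}
In the sequence $(A_{a'\ell}-A_{a\ell})_\ell$ no positive term precedes a
negative term, as this would give a crossing. The $\nu$-weighted sum of the
sequence is zero, so every weighted tail sum is nonnegative. The second
inequality follows by reflection.
\end{proof}

The cell of largest reach may disappear in a limit, because its entry or its
weights tend to zero. The next lemma shows that another cell then takes over.

\begin{lemma}\label{lem:limit}
Suppose that a sequence of configurations of the same shape converges to
$(A,\mu,\nu)$ and that their reaches converge to $D>0$. Then deleting the rows
and columns of weight zero from $(A,\mu,\nu)$ leaves a configuration of reach
at least $D$.
\end{lemma}

\begin{proof}
Having a crossing and having two fractional entries are open conditions. Hence
the limit is a weak configuration, and the deletion leaves a configuration.
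Let $D'$ be its reach. The deletion does not change $r_1$ or $r_2$ on the
remaining cells. We claim that in the limit, before the deletion,
\begin{itemize}
\item[(a)] if $A_{ab}\nu_b>0$ and $r_1(a,b)>0$, then $D'\ge r_1(a,b)$;
\item[(b)] if $A_{ab}\mu_a>0$ and $r_2(a,b)>0$, then $D'\ge r_2(a,b)$.
\end{itemize}
By reflection it suffices to prove (a). Since $r_1(a,b)>0$, we have
$\mu_{\ge a}>0$. Let $a'\ge a$ be the first row with $\mu_{a'}>0$, and let
$b'$ be the last column with $A_{a'b'}\nu_{b'}>0$. Lemma~\ref{lem:mono} gives
$b'\ge b$ and
\[
\nu_{<b'}+A_{a'b'}\nu_{b'}\ \ge\ \nu_{<b}+\sum_{\ell\ge b}A_{a'\ell}\nu_\ell
\ \ge\ \nu_{<b}+A_{ab}\nu_b .
\]
As $\mu_{<a'}=\mu_{<a}$, we get $r_1(a',b')\ge r_1(a,b)$. The cell $(a',b')$
is not deleted, and (a) follows.

Pass to a subsequence in which the zeros and the ones occupy the same cells in
all matrices, and in which the reach is always attained at the same cell
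$(i,j)$ by the same one of $r_1,r_2$. After a reflection we may assume that it
is $r_1$. In the limit $r_1(i,j)=D$, so if $A_{ij}\nu_j>0$ we are done by (a).

Otherwise $D=\nu_{<j}-\mu_{<i}$. Since $D>0$, there is a last column $y<j$
with $\nu_y>0$ and a first row $t\ge i$ with $\mu_t>0$. In the members of the
sequence all weights and the entry at $(i,j)$ are positive. By
Lemma~\ref{lem:mono} these members have positive entries in a cell $(u,y)$
with $u\le i$ and in a cell $(t,z)$ with $z\ge j$. The two cells are
different, so one of them holds a $1$ throughout the sequence, and hence in
the limit. If $A_{uy}=1$, then $r_1(u,y)=\nu_{<j}-\mu_{<u}\ge D$ and (a)
applies. If $A_{tz}=1$, then $r_2(t,z)=\nu_{\le z}-\mu_{<i}\ge D$ and (b)
applies.
\end{proof}

\subsection{Free cells}

\begin{definition}
Let $A$ be a 0-1 matrix without a crossing. A cell is {\em free\/} if making
its entry fractional creates no crossing. According to the entry we speak of
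a {\em free one\/} or a {\em free zero\/}.
\end{definition}

The rows of such a matrix are strongly separated sets in the sense of Leclerc
and Zelevinsky~\cite{LZ}, and part (i) below is a relative of the sweeping
lemma for arrangements of curves~\cite{SH}. We give a direct proof.

\begin{lemma}\label{lem:free}
Let $A$ be a 0-1 matrix without a crossing.
\begin{itemize}
\item[(i)] A row or column that contains a one contains a free one. A row or
column that contains a zero contains a free zero.
\item[(ii)] Let $j>1$ and $S=\{s: A_{s,j-1}=0,\ A_{sj}=1\}$. If
$S\neq\emptyset$, then $(s,j)$ is free for some $s\in S$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a column $j$. For two rows write $s\to s'$ if there is a column $\ell$
with
\[
A_{s\ell}=1,\qquad A_{s'\ell}=0,\qquad (s'-s)(\ell-j)>0 .
\]
When a one is made fractional, a new crossing must use it as its upper left or
lower right cell. When a zero is made fractional, a new crossing must use it
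as one of the other two cells. Therefore:
\begin{itemize}
\item a one at $(s,j)$ is free unless $s\to s'$ for some $s'$ with $A_{s'j}=1$;
\item a zero at $(s,j)$ is free unless $s'\to s$ for some $s'$ with $A_{s'j}=0$.
\end{itemize}

The relation $\to$ has no directed cycle. Otherwise take a shortest cycle, let
$s$ be its row of smallest index, and let $x\to s\to y$ be the arcs at $s$.
They provide columns $\ell<j<\ell'$ with
\[
A_{x\ell}=1,\quad A_{s\ell}=0,\qquad A_{s\ell'}=1,\quad A_{y\ell'}=0.
\]
Since there is no crossing, $A_{x\ell'}=1$ and $A_{y\ell}=0$. So $x\ne y$, and
$x\to y$ is witnessed by $\ell'$ if $x<y$ and by $\ell$ if $x>y$. This gives a
shorter cycle, a contradiction.

Hence every nonempty set of rows has a sink and a source. A sink among the
rows with $A_{sj}=1$ gives a free one, and a source among the rows with
$A_{sj}=0$ gives a free zero. This proves (i) for columns. Transposition
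preserves crossings, so (i) holds for rows too.

For (ii) let $s$ be a sink of $S$. Suppose that $s\to s'$, with witness
$\ell$, and that $A_{s'j}=1$. Then $s'\notin S$, so $A_{s',j-1}=1$. If $s<s'$,
the rows $s<s'$ and the columns $j-1<\ell$ form a crossing. If $s'<s$, then
$\ell<j$, and $\ell\ne j-1$ because $A_{s\ell}=1$. Now the rows $s'<s$ and the
columns $\ell<j-1$ form a crossing. Both cases are impossible, so $(s,j)$ is
free.
\end{proof}

\subsection{Bandwidth result for equal layers}

\begin{theorem}\label{thm:reach}
Every configuration has reach at most $1$.
\end{theorem}

\begin{proof}
Suppose not. Among the shapes that carry a configuration of reach greater than
$1$, fix a shape $h\times w$ with $h+w$ minimal. Call a configuration
{\em bad\/} if it has this shape and reach greater than $1$.
\smallskip

{\em Step 1: all weights of a bad configuration are at most $1$.}
By \eqref{eq:reg} it suffices to show that every row and every column contains
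a $1$, and by reflection it suffices to treat columns. Suppose that column $b$
contains no $1$. Its only positive entry is then the fractional entry
$\rho=A_{ab}$, and $\mu_a=1/\rho>1$. Thus row $a$ contains no $1$ either, and
$\nu_b=1/\rho$.

As there is no crossing, every other positive entry lies strictly above and to
the left of $(a,b)$, or strictly below and to the right. Summing
\eqref{eq:reg} over the upper left block gives $\mu_{<a}=\nu_{<b}$, so the
cell $(a,b)$ has reach $1$. Deleting row $a$ and column $b$ leaves a
configuration in which all other positive cells keep their reach. This
contradicts the choice of the shape.
\smallskip

{\em Step 2: an extremal configuration.}
Let $D$ be the supremum of the reaches of the bad configurations. By Step~1 it
is finite, and every sequence of bad configurations whose reaches tend to $D$
has a convergent subsequence. By Lemma~\ref{lem:limit} and the minimality of
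$h+w$, the limit has no zero weight and has reach $D$. So the bad
configurations of reach $D$ form a nonempty compact set.

In this set choose $(A,\mu,\nu)$ with the smallest sum of entries of $A$. Let
$(i,j)$ be a cell of reach $D$, and let $r\in\{r_1,r_2\}$ satisfy $r(i,j)=D$.
\smallskip

{\em Step 3: $A$ is square and nonsingular.}
The argument is the one familiar from matrix games~\cite{SS}. Suppose that
$Ax=0$ with $x\ne0$. Then $\sum_bx_b=\mu^TAx=0$, so $x$ has entries of both
signs. Hence $(A,\mu,\nu+\varepsilon x)$ is a configuration exactly for
$\varepsilon$ in a bounded open interval around $0$. On this interval $r(i,j)$
is an affine function of $\varepsilon$ with its maximum at $0$, so it is
constant. At an end of the interval a weight vanishes, contrary to Step~2. In
the same way $x^TA=0$ implies $x=0$.
\smallskip

{\em Step 4: $A$ is a 0-1 matrix.}
Add a small number $\varepsilon$ to an entry $A_{ab}$, and put
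\[
\tau=\frac{\varepsilon}{1+\varepsilon (A^{-1})_{ba}} .
\]
For small $|\varepsilon|$ the numbers $\tau$ and $\varepsilon$ have the same
sign. By the Sherman--Morrison formula, or by direct substitution, the
equations \eqref{eq:reg} for the new matrix are solved by
\begin{equation}\label{eq:SM}
\nu'_\ell=\nu_\ell-\tau\nu_b(A^{-1})_{\ell a},\qquad
\mu'_\ell=\mu_\ell-\tau\mu_a(A^{-1})_{b\ell}.
\end{equation}
These weights are positive for small $|\varepsilon|$, and they satisfy
\begin{equation}\label{eq:tau}
\varepsilon\nu'_b=\tau\nu_b,\qquad \varepsilon\mu'_a=\tau\mu_a .
\end{equation}
By \eqref{eq:SM} the new value of $r(i,j)$ is an affine function of $\tau$
when $(a,b)\neq(i,j)$. By \eqref{eq:SM} and \eqref{eq:tau} this is also true
when $(a,b)=(i,j)$.

If $A_{ab}$ is fractional, both signs of $\varepsilon$ give configurations.
The affine function then has a local maximum at $0$ and is constant. Taking
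$\varepsilon<0$ gives a configuration of reach $D$ with a smaller sum of
entries, a contradiction.
\smallskip

{\em Step 5: optimality conditions.}
We now have $A_{ij}=1$ and $D=\nu_{\le j}-\mu_{<i}$. Since the weights are
positive and $D$ is the largest reach,
\begin{equation}\label{eq:corner}
\text{$(i,j)$ is the only one in the rows $\le i$ and the columns $\ge j$.}
\end{equation}
As $A$ is nonsingular, we can define {\em potentials\/} $\alpha_a$ for the
rows and $\beta_b$ for the columns by
\begin{equation}\label{eq:pot}
\sum_a\mu_a\alpha_aA_{ab}=[\,b\le j\,],\qquad
\sum_bA_{ab}\nu_b\beta_b=[\,a<i\,],
\end{equation}
where a bracket is $1$ if its condition holds and $0$ otherwise. Equivalently,
$\mu_a\alpha_a=\sum_{\ell\le j}(A^{-1})_{\ell a}$ and
$\nu_b\beta_b=\sum_{\ell<i}(A^{-1})_{b\ell}$. By \eqref{eq:SM}, perturbing the
cell $(a,b)$ changes $d(i,j)$ into
\[
D+\tau\mu_a\nu_b(\beta_b-\alpha_a).
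\]
Raising a free zero slightly gives a configuration, and its reach is at most
$D$. Lowering a free one slightly gives a configuration with a smaller sum of
entries, and its reach is less than $D$. Therefore
\begin{align}
\beta_b&\le\alpha_a &&\text{for every free zero $(a,b)$,}\label{eq:zero}\\
\beta_b&>\alpha_a &&\text{for every free one $(a,b)\ne(i,j)$.}\label{eq:one}
\end{align}
By \eqref{eq:corner} there is no one directly above or directly to the right
of $(i,j)$, so $(i,j)$ is itself free. By \eqref{eq:tau}, lowering it changes
$r_2(i,j)$ into $D+\tau\mu_i\nu_j(\beta_j-\alpha_i)+\tau\mu_i$. This must be
less than $D$ for small $\tau<0$, whence
\begin{equation}\label{eq:pivot}
\nu_j(\alpha_i-\beta_j)<1 .
\end{equation}

{\em Step 6: $\alpha_i$ is the largest potential and $\beta_j$ the smallest.}
The order of $A$ is at least $2$, because $D>1$. Every row contains a one. If
some row contained no zero, then by \eqref{eq:reg} no row would, and $A$ would
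be singular. The same holds for columns. By Lemma~\ref{lem:free}(i), every row
and every column contains a free one and a free zero.

If a column attains the maximum of all row and column potentials, then by
\eqref{eq:zero} the row of one of its free zeros attains it as well. So some
row attains the maximum. This row contains a free one, which by \eqref{eq:one}
can only be $(i,j)$. Hence $\alpha_i$ is the maximum. Likewise, by
\eqref{eq:zero} some column attains the minimum, and by \eqref{eq:one} its only
free one is $(i,j)$. So $\beta_j$ is the minimum, and
\begin{equation}\label{eq:only}
\text{$(i,j)$ is the only free one in column $j$.}
\end{equation}

{\em Step 7: the contradiction.}
We have $j>1$, since $\nu_1\le1<D$. The columns $j-1$ and $j$ are different
and have the same $\mu$-weighted sum, so the set $S$ of
Lemma~\ref{lem:free}(ii) is nonempty. That lemma and \eqref{eq:only} give
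$i\in S$, that is, $A_{i,j-1}=0$.

By Lemma~\ref{lem:mono}, column $j-1$ has a one in some row $u\le i$, and
necessarily $u<i$. By the same lemma, row $i-1$ has a one in a column
$\ge j-1$. By \eqref{eq:corner} this means $A_{i-1,j-1}=1$.

It follows that $j$ is the only column $b$ with $A_{i-1,b}=0$ and $A_{ib}=1$.
Indeed, such a column $b<j-1$ would form a crossing with column $j-1$, and
row $i$ has no ones to the right of column $j$. Let $X$ be the set of columns
$b$ with $A_{i-1,b}=1$ and $A_{ib}=0$. Subtracting the equations for row $i$
from those for row $i-1$ in \eqref{eq:reg} and \eqref{eq:pot}, we obtain
\[
\sum_{b\in X}\nu_b=\nu_j,\qquad \sum_{b\in X}\nu_b\beta_b-\nu_j\beta_j=1 .
\]
Since $\beta_b\le\alpha_i$ for all $b$, this gives
$\nu_j(\alpha_i-\beta_j)\ge1$, contradicting \eqref{eq:pivot}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:L2}]
Give all rows and columns the weight $1/p$. If $A_{ij}=1$, then
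Theorem~\ref{thm:reach} yields $j-i+1\le p$. The same argument for the
transpose completes (i). For (ii) we may assume $p<n$. The matrix with entries
$1-A_{i,n+1-j}$ is an $(n-p)$-factor without a submatrix $L_2$. By (i),
$A_{ij}=0$ implies $|i+j-n-1|\le n-p-1$.
\end{proof}

Together with Observation~\ref{obs:swap} this gives the case $m=p$ of
Theorem~\ref{thm:main}(i).

\begin{corollary}\label{cor:factor}
Every $n\times n$ Monge matrix has a cheapest $p$-factor of bandwidth at most
$2p-1$ that contains all cells $(i,j)$ with $i+j\le p+1$ or $i+j\ge2n-p+1$.
\end{corollary}

The bandwidth cannot be smaller, since the first row needs $p$ cells. In fact,
for large $n$ no single cell of the band can be dispensed with.

\begin{proposition}\label{prop:cells}
Let $n\ge3p-1$ and $|i-j|\le p-1$. There is an $n\times n$ Monge matrix for
which every cheapest $p$-factor contains $(i,j)$.
\end{proposition}

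\begin{proof}
By transposition assume $i\le j$. If $j>n-p$, then $n+1-i\le2p-1\le n-p$, so
after a reflection we may assume $j\le n-p$. Put $s=\max\{j,p\}$ and take the
costs $(a-b)^2+\lambda N^{s,s+1}_{ab}$ with $\lambda$ large. Since $s\ge p$ and
$n-s\ge p$, every cheapest $p$-factor is block diagonal with blocks of orders
$s$ and $n-s$. It has no submatrix $L_2$, because all Monge inequalities are
strict. If $s=p$, the first block consists of ones. Otherwise $j=s$ and
$i+j\ge2s-p+1$, and we apply Theorem~\ref{thm:L2}(ii) to the first block.
\end{proof}

\section{The structure of optimal solutions for unequal layers}
\label{sec:unequal}

\subsection{Bandwidth result for a layer of given multiplicity}

The rest of Theorem~\ref{thm:main}(i) comes from the counting argument
of~\cite{CKW}, applied to a class instead of a single symbol. For $m=1$ the
following is their result.

\begin{proposition}\label{prop:count}
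In a solution with property (S), every cell $(i,j)$ that holds a symbol from a
class of size $m$ satisfies $|i-j|\le2p-3+1/m$.
\end{proposition}

\begin{proof}
Let $F$ be the $m$-factor of the class. By transposition it suffices to bound
$j-i$ for a cell $(i,j)$ of $F$ that maximizes $j-i$. This is the only cell of
$F$ in the rows $\le i$ and the columns $\ge j$. Hence the number of cells
$(a,b)$ of $F$ with $a>i$ and $b<j$ is
\[
mn-mi-m(n-j+1)+1=m(j-i-1)+1 .
\]
For each of them, $(i,b)$ or $(a,j)$ is filled.

Besides $(i,j)$, row $i$ has $m-1$ cells of $F$, and each has at most $m-1$
cells of $F$ below it. Row $i$ has $p-m$ further filled cells, and each has at
most $m$ cells of $F$ below it. The same count applies to column $j$.
Therefore
\[
m(j-i-1)+1\le2\bigl((m-1)^2+(p-m)m\bigr)=2m(p-2)+2. \qedhere
\]
\end{proof}

\subsection{Examples that attain the bounds}

The next two propositions complete the proof of Theorem~\ref{thm:main}(ii).
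Figure~\ref{fig:ex} shows a small case of each.

\begin{figure}[h]
\centering
\begin{tabular}{|cc|cc|cc|}\hline
1&2& & &{\bf 3}& \\
2&1& & & &3\\ \hline
3& &1&2& & \\
 &3&2&1& & \\ \hline
 & &3& &1&2\\
 & & &3&2&1\\ \hline
\end{tabular}
\qquad\qquad
\begin{tabular}{|ccc|ccc|}\hline
4&2&3& & &{\bf 1}\\
3&1&2& &4& \\
2&3&1&4& & \\ \hline
 & &4&1&2&3\\
 &4& &3&1&2\\
1& & &2&3&4\\ \hline
\end{tabular}
\caption{Optimal solutions for Proposition~\ref{prop:single} with $p=3$ (left)
and for Proposition~\ref{prop:repeated} with $p=4$, $m=3$ (right)}
\label{fig:ex}
\end{figure}

\begin{proposition}\label{prop:single}
For every $p\ge2$ there is a layered Monge array with
$M^1=\dots=M^{p-1}\ne M^p$ such that every optimal solution has
$\varphi_p(1)-1\ge2p-2$.
\end{proposition}

\begin{proof}
Put $q=p-1$ and $n=3q$, and split $\{1,\ldots,n\}$ into consecutive intervals
$B_1,B_2,B_3$ of length $q$. Let each of the first $q$ layers be the sum of
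$N^{q,q+1}$, $N^{2q,2q+1}$ and their transposes. This matrix vanishes exactly
on the three diagonal blocks. Let $M^p$ be the transpose of $N^{q,2q+1}$,
which is the indicator of $B_3\times B_1$.

There is a solution of cost $0$: put Latin squares of order $q$ into the
diagonal blocks, and let $\varphi_p(i)\equiv i+2q\pmod n$. In any solution of
cost $0$ the first $q$ symbols fill the diagonal blocks completely, and
$\varphi_p$ also avoids $B_3\times B_1$. Thus $\varphi_p(B_3)=B_2$, and
consequently $\varphi_p(B_1)=B_3$. In particular $\varphi_p(1)\ge2q+1$.
\end{proof}

The distance $2p-2$ can be forced on both sides of the diagonal at once. Take
$n=6q$, let the first $q$ layers vanish exactly on the six diagonal blocks,
and put
\[
M^p=(N^{q,2q+1})^T+N^{3q,3q+1}+N^{4q,5q+1}.
\]
The solutions of cost $0$ consist of an optimal solution of the example above
followed by the transpose of one. So the bandwidth $4p-3$ is needed for every
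$p\ge2$, which proves the tightness conjecture of~\cite{CKW}.

\begin{proposition}\label{prop:repeated}
For all $2\le m<p$ there is a layered Monge array with
$M^1=\dots=M^m\ne M^{m+1}=\dots=M^p$ such that every optimal solution has
$\varphi_k(1)-1=2p-3$ for some $k\le m$.
\end{proposition}

\begin{proof}
Put $q=p-1$ and $n=2q$. Let the first $m$ layers be $N^{q,q+1}$, and let the
others be $2(N^{1,q+1}+N^{q,n})$.

There is a solution of cost $1$. Fill both diagonal blocks of order $q$ with
Latin squares on the symbols $1,\ldots,q$ that have the symbol $1$ on the
diagonal. Put the symbol $p$ on the antidiagonal of the whole square. Then
exchange the symbols $1$ and $p$ in the four corner cells.

Now consider any solution of cost at most $1$. Row $1$ has $p>q$ filled cells,
so some cell $(1,j)$ with $j>q$ is filled. Likewise some cell $(i,n)$ with
$i\le q$ is filled. In either cell a symbol $k\le m$ costs $1$, and any other
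symbol costs at least $2$. Hence both cells equal $(1,n)$, and this cell holds
a symbol $k\le m$. Finally, $n-1=2p-3$.
\end{proof}

\section{A band for optimal transport with bounded density}
\label{sec:transport}

Let $K\ge1$, and let $\Gamma_K$ be the set of densities $f$ on $[0,1]^2$ with
uniform marginals and $0\le f\le K$. Korman and McCann~\cite{KM1,KM2} studied
the minimization of $\int cf$ over such sets. Their examples show that the
support of an optimal density need not have a simple topology or a smooth
boundary. For Monge costs it can nevertheless be confined to a band that does
not depend on the cost.

\begin{corollary}\label{cor:transport}
Let $c$ be continuous on $[0,1]^2$, with
$c(x,y)+c(x',y')\le c(x,y')+c(x',y)$ whenever $x<x'$ and $y<y'$. Then
$\int cf$ has a minimizer $f\in\Gamma_K$ such that, almost everywhere,
\[
f(x,y)=0\ \text{ if } |x-y|>\tfrac1K,\qquad
f(x,y)=K\ \text{ if } |x+y-1|>1-\tfrac1K .
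\]
\end{corollary}

\begin{proof}
For $n\ge K$ put $p=\lfloor n/K\rfloor$, so that $n/p\ge K$ and $n/p\to K$.
Divide the square into $n\times n$ equal cells, and let $c_n$ be the step
function of the cell averages of $c$. These averages form a Monge matrix. Take
a cheapest $p$-factor as in Corollary~\ref{cor:factor}, and let $f_n$ be $n/p$
on its cells and $0$ elsewhere. Then $f_n$ has uniform marginals.

For any $g\in\Gamma_K$, the cell averages of $(p/n)g$ form a matrix with
entries in $[0,1]$ and line sums $p$. By total unimodularity this matrix is a
convex combination of $p$-factors, so $\int c_nf_n\le\int c_ng$. The functions
$c_n$ converge uniformly to $c$, and a subsequence of $(f_n)$ has a
weak$^*$ limit $f$ in $L^\infty$. This limit lies in $\Gamma_K$ and satisfies
$\int cf\le\int cg$ for all $g\in\Gamma_K$. On every compact subset of one of
the two regions, $f_n$ is eventually equal to $0$ or to $n/p$, respectively.
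Hence $f$ takes the stated values.
\end{proof}

The constant $1/K$ cannot be lowered. If $f\le K$ vanished for $|x-y|>\eta$
with $\eta<1/K$, its marginal would be less than $1$ for $x$ near $0$. When
the minimizer is unique, as it is for $c(x,y)=(x-y)^2$ by~\cite{KM1}, the
corollary describes that minimizer.

\end{document}
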